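# Universal Deep Learning Games: What Regret Minimization Alone Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a neural network can learn when its neurons are only required to have low external regret. We compile any efficient correlational statistical query algorithm, using unlabeled inputs, into a polynomial-size network with differentiable convex gates. For *every* sequence of parameters, the average test loss exceeds the loss of the algorithm by at most a chosen accuracy plus a polynomial multiple of the neurons' average regrets. Hence every coarse correlated equilibrium among the neurons learns as well as the algorithm does, and regret matching reaches this performance in polynomial time without special initialization. A converse shows that no more can be learned in this way.

## 1 Introduction

Schuurmans and Zinkevich [1] recast the training of a neural network as a game and proposed placing an ordinary no-regret learner at each neuron. One inspiration was counterfactual regret minimization [2], which works because global regret is bounded by a sum of local regrets. No such bound accompanies the deep learning game. Its Nash equilibria are the KKT points of the loss, but low regret only yields a *coarse correlated* equilibrium, whose support need not contain a KKT point. Regret matching can take exponentially long to approach a Nash equilibrium [3], or fail to approach one at all [4]. This leaves the basic question about the proposal unanswered: can low regret at each neuron guarantee anything beyond what a convex model achieves?

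Our main result is that, for a suitable architecture, it guarantees everything achievable with correlational statistical queries. For binary labels this is the full power of the statistical query model [5, 6]. We prove a bound of global loss by local regrets that holds on the entire parameter space. It assumes nothing about step sizes, initialization or convergence, and different neurons may use different algorithms. The size of the network does not grow with the training set, and the result also holds when every example is fresh.

Earlier universality theorems for neural networks [7, 8] prescribe the optimizer and its starting point. Earlier guarantees for arbitrary no-regret algorithms keep the network close to a linear model [9]. To our knowledge, ours is the first universality theorem for arbitrary no-regret training on fresh examples. Like [7, 8], it concerns the power of a paradigm: the architecture is built from the algorithm, most weights are frozen, and the polynomials are large.

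## 2 Regret in Learning Games

We begin with the solution concept and the one-layer case. Examples $(x,y)\in\{\pm1\}^m\times[-1,1]$ are drawn from a distribution $D$. Our networks have two outputs $f_1(\theta,x),f_2(\theta,x)$ and are trained by square loss against the target $(y,0)$:
$$L_D(\theta)=\tfrac12\,\mathbb E_D\big[(f_1-y)^2+f_2^2\big].$$
The prediction is $f_1$, so $L_D$ bounds the prediction loss. If the input includes a fair sign $\chi$ independent of everything else, the single output $f_1+\chi f_2$ has the same expected loss. We write $L$ for the loss on which the game is played, either $L_D$ or its average over a training set.

**DLG (Deep Learning Game [1])** Each *protagonist* $\rho$ chooses a block of weights $\theta_\rho\in\Theta_\rho$, and $\Theta=\prod_\rho\Theta_\rho$. An *antagonist* chooses affine minorants of the loss, and *zannis* choose affine minorants of the gates. For each $\theta$, these auxiliary players have a unique joint best response. With that response held fixed, a protagonist who switches to $\theta'_\rho$ gains exactly $\nabla_\rho L(\theta)^\top(\theta_\rho-\theta'_\rho)$ [1, Lemma 23]. As in the training algorithm of [1], the auxiliary players always best respond, which amounts to backpropagation.

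For a distribution $\mu$ on $\Theta$, the **regret** of protagonist $\rho$ is
$$\mathrm{Reg}_\rho(\mu)=\max_{\theta'_\rho\in\Theta_\rho}\ \mathbb E_{\theta\sim\mu}\,\nabla_\rho L(\theta)^\top(\theta_\rho-\theta'_\rho).$$
When $\mu$ is uniform on a history of play, this is the usual average external regret. We call $\mu$ an **$\epsilon$-coarse correlated equilibrium** ($\epsilon$-CCE) if every protagonist has regret at most $\epsilon$.

In the one-layer game $L$ is convex, and the gradient inequality gives the following standard bound.

**Fact 1** *If $L$ is convex, then $\mathbb E_\mu L\le\min_\Theta L+\sum_\rho\mathrm{Reg}_\rho(\mu)$.*

Without convexity, even a landscape with no spurious KKT points can have bad CCEs.

**Example 2** Let $L(s,t)=s+(t-\sin s)^2$ on $[0,2\pi]\times[-1,1]$, with one protagonist per coordinate. A KKT point must have $t=\sin s$ and then $s=0$, so it is the global minimum, with loss zero. At $(3\pi/4,0)$ and $(7\pi/4,0)$ the gradients are $(0,-\sqrt2)$ and $(0,\sqrt2)$. The uniform distribution on these two points is therefore an exact CCE, with loss greater than $4$.

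## 3 Universal Deep Learning Games

We now extend Fact 1 to networks that must discover their features. The benchmark is an algorithm that selects features adaptively by testing their correlation with the label.

**CQL (Correlational Query Learner)** A learner $A$ with parameters $(q,\tau,R,S)$ is a binary tree whose nodes are the bit strings $v$ of length less than $q$. Here $q$, $1/\tau$, $R$ and $S$ are positive integers. A Boolean circuit of size $S$ computes a feature $g_v(x)\in[-1,1]$ and a threshold $t_v\in[-1,1]$ for each node.

A root-to-leaf path $v_1,\dots,v_q$ is **valid** for $D$ if it moves from $v$ to $v1$ only when $\mathbb E_D[yg_v]\ge t_v-\tau$, and to $v0$ only when $\mathbb E_D[yg_v]\le t_v+\tau$. The learner's guaranteed loss is
$$\mathrm{val}_A(D)=\max_{\text{valid paths}}\ \min_{\gamma\in[-R,R]^q}\ \tfrac12\,\mathbb E_D\Big(\sum_j\gamma_jg_{v_j}(x)-y\Big)^2.$$

Every efficient correlational statistical query algorithm has this form once its random bits are fixed. Binary search answers a query to within $2\tau$ using $\lceil\log_2(2/\tau)\rceil$ comparisons, and the final hypothesis, divided by a bound $R$ on its range, is the last feature. For $y\in\{\pm1\}$, a general statistical query has the form $\psi_0(x)+y\psi_1(x)$ [6]. Its first term can be estimated from unlabeled inputs, so general statistical query algorithms are covered too.

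**Bounded networks** We use four differentiable convex gates: $z$, $(z_+)^2$, $1/z$ and $-\sqrt z$. The last two are continued along their tangent lines for $z<1$. A network is **$\Lambda$-bounded** if:

- it has at most $\Lambda$ vertices and edges;
- its frozen weights are rationals of at most $\Lambda$ bits;
- each trainable block ranges over $[-1,1]$ or over a simplex;
- on $\Theta$, all vertex values, and the derivatives of the outputs along every direction $\theta'-\theta$ with $\theta'\in\Theta$, are at most $\Lambda$ in absolute value.

We can now state the main result.

**Theorem 3 (Regret Decomposition)** *Let $A$ be a CQL and let $1/\delta\ge2$ be an integer. For some $\Lambda=\mathrm{poly}(m,q,1/\tau,R,S,1/\delta)$, a randomized polynomial-time procedure uses at most $\Lambda$ unlabeled inputs to build a $\Lambda$-bounded network and constants $C_\rho\in(0,\Lambda]$ with the following property.*

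*Let $D$ be any distribution, and draw the unlabeled inputs independently from its marginal. Let $L$ be either $L_D$ or the training loss on $T\ge\Lambda$ further independent examples. With probability at least $1-\delta$, there is a $\theta^*\in\Theta$ such that, for all $\theta\in\Theta$,*
$$L_D(\theta)\ \le\ \mathrm{val}_A(D)+\delta+\sum_\rho C_\rho\,\nabla_\rho L(\theta)^\top(\theta_\rho-\theta^*_\rho).\tag{1}$$

Proofs are deferred to the appendices. The comparator $\theta^*$ does not depend on $\theta$, so (1) can be averaged over any distribution.

**Corollary 4** *On the event of Theorem 3, every distribution $\mu$ on $\Theta$ satisfies*
$$\mathbb E_\mu L_D\le\mathrm{val}_A(D)+\delta+\sum_\rho C_\rho\,\mathrm{Reg}_\rho(\mu).$$
*In particular, every $(\delta/\Lambda^2)$-CCE has expected test loss at most $\mathrm{val}_A(D)+2\delta$.*

The converse follows by the usual simulation of gradients with queries.

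**Theorem 5** *Given a $\Lambda$-bounded network and $\epsilon,\delta>0$, one can build a CQL $A$ using $\mathrm{poly}(\Lambda,1/\epsilon,1/\delta)$ time and unlabeled inputs, with $q,1/\tau,R,S$ bounded likewise, such that for each $D$, with probability at least $1-\delta$,*
$$\mathrm{val}_A(D)\le\sup\{\mathbb E_\mu L_D:\ \mu\text{ is an }\epsilon\text{-CCE for }L_D\}+\delta.$$

Thus, given unlabeled inputs and polynomial resources, *a problem is solved by all approximate CCEs of some population deep learning game if and only if it is solved by correlational statistical queries.*

### 3.1 The Compiled Game

The network performs kernel ridge regression. One team of protagonists chooses the labels that are fitted, and another chooses the kernel. The constants below are fixed in Appendix A. We use the smooth step
$$\sigma(t)=2(t)_+^2-4(t-\tfrac12)_+^2+2(t-1)_+^2,$$
which equals $0$ for $t\le0$ and $1$ for $t\ge1$.

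*Random choices:* Draw unlabeled **anchors** $\bar x_1,\dots,\bar x_p$. Give $\mathbb R^p$ the inner product $\langle a,a'\rangle=p^{-1}\sum_ia_ia'_i$ and its norm. We also write $g_v$ for the vector of anchor values, so $\|g_v\|\le1$. Replace each threshold by $\tilde t_v=t_v+\xi_{|v|}$, where $\xi_0,\dots,\xi_{q-1}$ are independent and uniform on the multiples of $2\zeta$ in $[-\tau,\tau]$.

*Players and actions:* Each of $p$ **label protagonists** chooses $a_i\in[-1,1]$. For a prime $Q$, each of $Q$ **memory protagonists** $i\in\mathbb F_Q$ chooses a probability distribution $M_i$ on $\mathbb F_Q$. Thus $\theta=(a,M)$.

*Memory:* Encode a node $v$ as the monic polynomial $P_v$ of degree $|v|$ over $\mathbb F_Q$ whose lower coefficients are the bits of $v$. Its mass and weight are
$$\alpha_v=\frac1Q\sum_{i\in\mathbb F_Q}M_i(P_v(i)),\qquad w_v=\prod_{u\preceq v}\sigma\Big(\frac{\alpha_u-\epsilon_0}{\epsilon_1}\Big),$$
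where $u$ ranges over the prefixes of $v$, including the root and $v$. The tree is exponentially large, but only polynomially many weights can be nonzero at once.

*Regression:* Let $(g\otimes g)a=\langle g,a\rangle g$, and define
$$K=\sum_vw_v\,g_v\otimes g_v,\qquad z=(K+\lambda I)^{-1}a,\qquad\beta_v=w_v\langle g_v,z\rangle.$$

*Reward:* The labels $a$ define a soft walk down the tree. Set $\pi_v=1$ at the root, and
$$\pi_{v1}=\pi_v\,\sigma\Big(\frac12+\frac{\langle a,g_v\rangle-\tilde t_v}{\zeta}\Big),\qquad\pi_{v0}=\pi_v-\pi_{v1}.$$
Write $v^-$ for the parent of $v$, with $w_{v^-}=1$ when $v$ is the root. The reward for storing this walk in memory is
$$W=\sum_v\pi_v\,w_{v^-}\,\frac{\alpha_v}{\alpha_v+\epsilon_1}.$$
Since $\sum_v\pi_v=q$, we have $0\le W\le q$.

*Outputs:*
$$f_1(\theta,x)=\sum_v\beta_vg_v(x),\qquad f_2(\theta,x)=\sqrt{\lambda\langle z,Kz\rangle+2\kappa(q+1-W)}.\tag{2}$$

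The comparator labels the anchors correctly and stores a valid path. The difficulty is that moving toward it erases the current contents of memory, which may be useful. Ridge regression solves this problem: the cost of erasure is $O(q)$, however many features are stored and however they are correlated. The reward can then be made steep enough to outweigh this cost.

At any $\theta$ there are three possibilities. If the labels are wrong on the stored features, the label protagonists gain by moving toward the comparator. If the labels are right but the path is incomplete, the memory protagonists gain. Otherwise the regression already matches $A$.

### 3.2 Learning Algorithms

Corollary 4 applies to any algorithm with a regret bound. We spell out the case of regret matching [10], run at each protagonist as in Algorithms 1 and 2 of [1]. Each round uses an independent example or mini-batch from the distribution defining $L$.

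**Corollary 6** *Start regret matching from arbitrary cumulative regret vectors of Euclidean norm at most $r_0$. On the event of Theorem 3, its iterates satisfy*
$$\mathbb E\Big[\frac1n\sum_{k=1}^nL_D(\theta^{(k)})\Big]\le\mathrm{val}_A(D)+\delta+\frac{2\Lambda^2r_0}{n}+\frac{3\Lambda^5}{\sqrt n}.$$

This goes exponentially beyond the one-layer game, as an example in the spirit of [11] shows. Let $x$ be uniform and let $y=\frac12\prod_{i\in I}x_i+\frac1{2m}\sum_{i\in I}x_i$ for an unknown set $I$. A CQL finds $I$ with $m$ comparisons of tolerance $1/(8m)$ and has value zero. So regret matching learns this family in polynomial time.

Now fix any $d$ features. Together with the linear functions they span a space of dimension at most $d+m$. Since the $2^m$ parities are orthonormal, the best linear predictor on these features has loss at least $\frac18(1-(d+m)2^{-m})$ on average over $I$.

## 4 Related Work

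The closest results are the universality theorems of Abbe and Sandon [7] and Abbe et al. [8]. They simulate learning algorithms by gradient descent on a constructed network, relying on a designed initialization and a particular update rule. With sufficiently precise mini-batch gradients, their simulations exceed statistical queries. Theorem 5 shows that a guarantee covering all approximate population CCEs cannot do so. Feldman [12] obtains monotone evolution algorithms by running a query algorithm on a surrogate target. Our soft walk uses that idea.

For arbitrary online algorithms, Chen et al. [9] obtain regret bounds from the near-convexity of wide networks around their initialization. For general nonconvex objectives, Anagnostides et al. [3] show that zero regret does not imply stationarity, and there are exponential lower bounds for regret matching [3] and follow the regularized leader [13]. Inequality (1) is an approximate form of quasar-convexity [14], with a separate constant for each block as in [15]. Those papers assume the condition or verify it for particular models. We show that it can be arranged for every efficient correlational query learner.

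Several ingredients are borrowed. The memory uses the codes of Kautz and Singleton [16] and is read like a heavy-hitters sketch [17]. Random thresholds are used in replicable learning [18]. Trainable labels for kernel ridge regression appear in [19]. Frozen subnetworks built from $\sigma$ appear in [11], and the shifted grids of Appendix D adapt the averaging method of [20].

## 5 Conclusion

Low external regret at each protagonist suffices for all of correlational statistical query learning, and this is the limit of what it can guarantee on the population game. The proof weights the regrets of the two teams differently, so it uses the division of the network into several players. We do not know whether a bound on their unweighted sum can be made to suffice. Nor do we know which standard architectures satisfy an inequality like (1).

## A Constants and the Comparator

Define, in order,
$$\zeta=\frac{\tau\delta}{2q},\qquad\lambda=\frac{\delta}{2qR^2},\qquad\kappa=\frac{\delta\zeta^3}{512q^2},\qquad\epsilon_1=\frac{\delta\kappa}{90q^2},\qquad\epsilon_0=\frac{\lambda\epsilon_1^2}{8},$$
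$$N=\frac4{\epsilon_0},\qquad\eta=\frac{\epsilon_0^2}{q^2},\qquad C=\frac{\delta}{20q\eta},\qquad B=\frac{6qN^2}{\epsilon_1\lambda^2},\qquad\epsilon_2=\frac{\delta}{24CB^2}.$$
Let $Q$ be a prime in $[qN^2,2qN^2]$, and let $p=\lceil2\epsilon_2^{-2}\ln(8\cdot4^q/\delta)\rceil$. All these quantities and their reciprocals are polynomially bounded, and $N$ is an integer. Since $\epsilon_0^2\le\epsilon_0\le\epsilon_1$, we have $C\ge1/\kappa\ge2+64/\zeta^2$ and $\epsilon_2\le\zeta/4$.

**Lemma 7** *For every $M$, fewer than $N$ nodes have $\alpha_v>\epsilon_0/2$.*

**Proof:** Give $(i,j)\in\mathbb F_Q^2$ probability $M_i(j)/Q$. Then $\alpha_v$ is the probability of the graph of $P_v$. Distinct graphs share fewer than $q$ points, each of probability at most $1/Q$. A union of $N$ graphs, each of probability above $\epsilon_0/2$, would have probability at least $N\epsilon_0/2-N^2q/(2Q)\ge3/2$. ■

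The **true path** $v_1,\dots,v_q$ starts at the root and moves from $v$ to $v1$ exactly when $\mathbb E_D[yg_v]\ge\tilde t_v$. It is valid because $|\xi_j|\le\tau$. Define $\theta^*=(a^*,M^*)$ by
$$a^*_i=\mathbb E_D[y\mid x=\bar x_i],\qquad M^*_i=\frac1q\sum_{j=1}^q\big(\text{point mass at }P_{v_j}(i)\big).$$
The resulting masses satisfy $0\le\alpha^*_v\le1$ at every node, and $\alpha_v^*\ge1/q$ on the true path.

**Lemma 8** *With probability at least $1-\delta$, the following hold.*

1. *Every node on the true path has $|\mathbb E_D[yg_v]-\tilde t_v|\ge\zeta$.*
2. *For all $u,v$, we have $|\langle g_u,g_v\rangle-\mathbb E_D[g_ug_v]|\le\epsilon_2$ and $|\langle a^*,g_v\rangle-\mathbb E_D[yg_v]|\le\epsilon_2$.*
3. *If a training set of size $T\ge p$ is used, its averages of all $g_ug_v$ and $yg_v$ are within $\epsilon_2$ of their expectations.*

**Proof:** The true node of length $j$ depends only on $\xi_0,\dots,\xi_{j-1}$. Given these, at most one of the $2q/\delta+1$ values of $\xi_j$ violates item 1 at that node. So item 1 fails with probability at most $\delta/2$. Items 2 and 3 each concern at most $4^q$ averages of independent variables in $[-1,1]$. By Hoeffding's inequality, each fails with probability at most $2\cdot4^qe^{-p\epsilon_2^2/2}\le\delta/4$. ■

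We assume this event throughout Appendices B and C.

## B The Decomposition on the Anchors

Fix any $\theta=(a,M)\in\Theta$. Write $\partial_a$ for the derivative along $a^*-a$ and $\partial_M$ for the derivative along $M^*-M$. Define
$$J=K(K+\lambda I)^{-1}=I-\lambda(K+\lambda I)^{-1},\qquad e=a-a^*,\qquad H=\langle e,Je\rangle.$$
Then $0\preceq J\preceq I$, $\|a^*\|\le1$ and $\|e\|\le2$. The vector of anchor values of $f_1$ is $Kz=Ja$. So the loss on the anchors, with labels $a^*$, is
$$\Psi=\Phi+\kappa(q+1-W),\qquad\Phi=\tfrac12\|Ja-a^*\|^2+\tfrac\lambda2\langle z,Kz\rangle.$$
The identity $J^2+\lambda K(K+\lambda I)^{-2}=J$ gives
$$\Phi=\tfrac12\langle e,Je\rangle+\tfrac12\langle a^*,(I-J)a^*\rangle.\tag{3}$$

The next lemma bounds the cost of overwriting the memory. The term $4q$ depends on neither $N$ nor $\epsilon_1$.

**Lemma 9** *We have $\partial_a\Phi=-H$ and $\partial_M\Phi\le H/(2\eta)+4q$. Moreover, $\partial_Mw_v\ge-5q$ for every $v$.*

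**Proof:** The first claim follows from (3). For the others, direct calculation gives
$$0\le\sigma'\le2,\qquad t\sigma'(t)\le2\sigma(t),\qquad\sigma'(t)^2\le8\sigma(t).$$
Consider a factor $s=\sigma(t)$ of $w_v$, where $t=(\alpha_u-\epsilon_0)/\epsilon_1$. Since $\partial_M\alpha_u=\alpha_u^*-\alpha_u\in[-\alpha_u,1]$, the inequality of arithmetic and geometric means gives
$$\partial_Ms\ge-\sigma'(t)\Big(t+\frac{\epsilon_0}{\epsilon_1}\Big)\ge-2s-\sqrt{8s}\,\frac{\epsilon_0}{\epsilon_1}\ge-3s-\frac{2\epsilon_0^2}{\epsilon_1^2},$$
$$\partial_Ms\le\frac{\sqrt{8s}}{\epsilon_1}\le\frac{s}{q\eta}+\frac{2q\eta}{\epsilon_1^2}.$$
The weight $w_v$ has at most $q$ factors, all in $[0,1]$. By the product rule,
$$-3qw_v-\frac{2q\epsilon_0^2}{\epsilon_1^2}\ \le\ \partial_Mw_v\ \le\ \frac{w_v}{\eta}+\frac{2q^2\eta}{\epsilon_1^2}.\tag{4}$$
In particular, $\partial_Mw_v\ge-5q$.

If $w_v=0$, its derivative vanishes, because $\sigma'$ vanishes wherever $\sigma$ does. By Lemma 7, fewer than $N$ weights are positive. Multiply (4) by $g_v\otimes g_v$ and sum over those nodes. Using $0\preceq g_v\otimes g_v\preceq I$, $q^2\eta=\epsilon_0^2$ and $2N\epsilon_0^2/\epsilon_1^2=\lambda$, we obtain
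$$-3q(K+\lambda I)\ \preceq\ \partial_MK\ \preceq\ K/\eta+\lambda I.$$
Since $\partial_MJ=\lambda(K+\lambda I)^{-1}(\partial_MK)(K+\lambda I)^{-1}$, it follows that
$$-3qI\ \preceq\ \partial_MJ\ \preceq\ J/\eta+I.$$
Finally, by (3),
$$\partial_M\Phi=\tfrac12\langle e,(\partial_MJ)e\rangle-\tfrac12\langle a^*,(\partial_MJ)a^*\rangle\le\frac H{2\eta}+2+\frac{3q}2\le\frac H{2\eta}+4q.\qquad■$$

Call the memory **complete** if $w_v=1$ at every node on the true path.

**Lemma 10** *We have $\kappa|\partial_aW|\le H/4$ and $\partial_MW\ge G-6q^2$ for some $G\ge0$. If the memory is not complete, then $H\ge\zeta^2/32$ or $G\ge1/(9q\epsilon_1)$.*

**Proof:** Call a node $u$ on the true path *misread* if $|\langle e,g_u\rangle|>\zeta/4$. We have $K\succeq w_ug_u\otimes g_u$, and inversion reverses the order on positive definite operators. Therefore
$$J\succeq\frac{w_u}{w_u\|g_u\|^2+\lambda}\,g_u\otimes g_u\succeq\frac{w_u}2\,g_u\otimes g_u.$$
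Every misread node thus satisfies
$$H\ge w_u\zeta^2/32.\tag{5}$$
At a true node $u$ that is not misread, $|\langle a,g_u\rangle-\mathbb E_D[yg_u]|\le\zeta/4+\epsilon_2\le\zeta/2$. By item 1 of Lemma 8, the soft walk takes the true branch there with probability one, and this branching probability has derivative zero.

*The label direction.* Every branching probability has derivative at most $4/\zeta$ in absolute value. Hence
$$|\partial_a\pi_{v0}|+|\partial_a\pi_{v1}|\le|\partial_a\pi_v|+8\pi_v/\zeta.$$
By induction $\sum_{|v|=j}|\partial_a\pi_v|\le8j/\zeta$, and so
$$\sum_v|\partial_a\pi_v|\le4q^2/\zeta.\tag{6}$$
If no true node is misread, every $\partial_a\pi_v$ vanishes. Otherwise let $u$ be the first misread node. Then $\partial_a\pi_v=0$ unless $v$ is a strict descendant of $u$, in which case $w_{v^-}\le w_u$. By (5) and (6),
$$\kappa|\partial_aW|\le4\kappa q^2w_u/\zeta\le128\kappa q^2H/\zeta^3\le H/4.$$

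*The memory direction.* Let $r(\alpha)=\alpha/(\alpha+\epsilon_1)$. For $\alpha\ge0$, both $r(\alpha)$ and $\alpha r'(\alpha)$ lie in $[0,1]$. Define
$$G=\sum_v\pi_vw_{v^-}r'(\alpha_v)\alpha_v^*,$$
a sum of nonnegative terms. Lemma 9 and $\sum_v\pi_v=q$ give
$$\partial_MW=G+\sum_v\pi_v\big[r(\alpha_v)\,\partial_Mw_{v^-}-w_{v^-}\alpha_vr'(\alpha_v)\big]\ge G-q(5q+1)\ge G-6q^2.$$

*Incomplete memory.* Let $v$ be the first true node with $w_v<1$. Its strict ancestors have weight one, so $\alpha_v<\epsilon_0+\epsilon_1\le2\epsilon_1$. If one of these ancestors is misread, (5) gives $H\ge\zeta^2/32$. Otherwise $\pi_v=w_{v^-}=1$. Since $r'(\alpha_v)\ge1/(9\epsilon_1)$ and $\alpha^*_v\ge1/q$, the term for $v$ gives $G\ge1/(9q\epsilon_1)$. ■

**Lemma 11** *Let $h=\sum_j\gamma_jg_{v_j}$ combine the features on the true path, with $|\gamma_j|\le R$. Then*
$$\Psi\le\tfrac12\|h-a^*\|^2+\tfrac34\delta-C(\partial_a\Psi+\eta\,\partial_M\Psi).$$

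**Proof:** Lemmas 9 and 10, with $6q^2\kappa\le q$, give
$$-(\partial_a\Psi+\eta\,\partial_M\Psi)\ge H-\frac H4-\frac H2-4q\eta-6q^2\kappa\eta+\kappa\eta G\ge\frac H4-5q\eta+\kappa\eta G.$$
Multiply by $C$, and use $C\eta=\delta/(20q)$ and $C\ge2+64/\zeta^2$:
$$-C(\partial_a\Psi+\eta\,\partial_M\Psi)\ge\frac H2-\frac\delta4+Y,\qquad\text{where }Y=\frac{16H}{\zeta^2}+\frac{\delta\kappa G}{20q}\ge0.\tag{7}$$
We claim that
$$\tfrac12\langle a^*,(I-J)a^*\rangle\le\tfrac12\|h-a^*\|^2+\frac\delta4+Y.\tag{8}$$
If the memory is not complete, Lemma 10 and the choice of $\epsilon_1$ give $Y\ge1/2$, while the left side is at most $1/2$.

If it is complete, then $K\succeq\sum_jg_{v_j}\otimes g_{v_j}$. Put $\psi=(I-J)a^*$, so that $a^*=\psi+K\psi/\lambda$. Then
$$\langle a^*,\psi\rangle=\big[2\langle a^*-h,\psi\rangle-\|\psi\|^2\big]+\big[2\langle h,\psi\rangle-\langle\psi,K\psi\rangle/\lambda\big]\le\|a^*-h\|^2+\lambda\sum_j\gamma_j^2.$$
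Since $\lambda qR^2=\delta/2$, this proves (8).

Combining (3), (7) and (8) with $\kappa(q+1-W)\le\delta/4$ proves the lemma. ■

## C From the Anchors to the Data

We first bound the regression coefficients independently of $p$. Let $\partial$ be the derivative along any direction $\theta'-\theta$ with $\theta'\in\Theta$. We have $\|z\|\le1/\lambda$ and $|\partial w_v|\le2q/\epsilon_1$. Fewer than $N$ nodes contribute, so
$$\|\partial K\|\le\frac{2qN}{\epsilon_1},\qquad\|\partial z\|\le\frac2\lambda+\frac{\|\partial K\|}{\lambda^2}\le\frac{4qN}{\epsilon_1\lambda^2}.$$
Consequently,
$$\|\beta\|_1+1\le\frac N\lambda+1\le B,\qquad\|\partial\beta\|_1\le N\Big(\frac{2q}{\epsilon_1\lambda}+\|\partial z\|\Big)\le B.\tag{9}$$

These estimates bound $f_1$, $\langle z,Kz\rangle$ and their derivatives by a polynomial. The proof of (6) applies to every such direction, so $|\partial W|\le4q^2/\zeta+3q^2/\epsilon_1$. Since $f_2\ge\sqrt{2\kappa}$, the derivative of $f_2$ is polynomially bounded as well.

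**Proof (of Theorem 3):** Lemma 12 below realizes (2) as a network. With the bounds just proved, it is $\Lambda$-bounded for a polynomial $\Lambda\ge\max(p,C)$.

Let $D'$ be $D$ or the empirical distribution. For any coefficient vector $b$, expanding the squares gives
$$\tfrac12\mathbb E_{D'}\Big(\sum_vb_vg_v-y\Big)^2=\tfrac12\Big\|\sum_vb_vg_v-a^*\Big\|^2+c_{D'}+\Delta_{D'}(b).$$
Here $c_{D'}$ does not depend on $b$, and
$$\Delta_{D'}(b)=\tfrac12\sum_{u,v}\Delta_{uv}b_ub_v-\sum_v\Delta_vb_v,$$
where $|\Delta_{uv}|,|\Delta_v|\le2\epsilon_2$ by Lemma 8. In particular, $L_{D'}=\Psi+c_{D'}+\Delta_{D'}(\beta)$. By (9),
$$|\Delta_{D'}(\beta)|\le\epsilon_2B^2,\qquad|\partial L_{D'}-\partial\Psi|\le2\epsilon_2B^2.$$

The true path is valid, so we can choose $h$ in Lemma 11 with $\frac12\mathbb E_D(h-y)^2\le\mathrm{val}_A(D)$. Its coefficients satisfy $\|\gamma\|_1+1\le qR+1\le B$, so $|\Delta_D(\gamma)|\le\epsilon_2B^2$. Therefore
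$$\begin{aligned}L_D(\theta)-\mathrm{val}_A(D)&\le\Psi-\tfrac12\|h-a^*\|^2+2\epsilon_2B^2\\&\le\tfrac34\delta-C(\partial_aL+\eta\,\partial_ML)+6C\epsilon_2B^2\\&=\delta+C\,\nabla_aL^\top(a-a^*)+C\eta\,\nabla_ML^\top(M-M^*).\end{aligned}$$
This is (1), with $C_\rho=C$ for label protagonists and $C_\rho=C\eta$ for memory protagonists. ■

## D Realization with Convex Gates

**Lemma 12** *One can construct in polynomial time a network that computes (2) exactly on $\Theta\times\{\pm1\}^m$ and has polynomially bounded vertex values there.*

**Proof:** Each trainable parameter is the weight on the only edge into an identity vertex, coming from the constant input $1$. A memory protagonist controls $Q$ such vertices. None is an ancestor of another, so this grouping is permitted by [1, Appendix B]. All other weights are frozen.

The gate $(z_+)^2$ computes $\sigma$ and squares exactly, and products follow by polarization. We implement Boolean circuits using $\mathrm{NAND}(b,b')=1-bb'$. This is exact on bits and maps $[0,1]^2$ into $[0,1]$.

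*Listing the nodes.* Suppose first that we have bits specifying every entry of $M$ to within $\Delta=\epsilon_0/4$. They determine each $\alpha_v$ to within $\Delta$. A circuit explores the tree from the root, expanding a node if its estimated mass exceeds $3\epsilon_0/4$. Every node with $w_v>0$ is expanded, and by Lemma 7 fewer than $N$ nodes are. The root and the children of expanded nodes therefore account for all nonzero terms of $K$, $f_1$ and $W$.

The circuit writes these nodes, without repetition, into $2N$ slots per depth, with a flag that zeroes the contribution of an unused slot. For each listed node and each of its prefixes $u$, it outputs $\tilde t_u$, $g_u(x)$, the anchor values of $g_u$, and the indicator of the graph of $P_u$.

*Arithmetic.* From these outputs and the unrounded parameters, sums, products, $\sigma$ and the reciprocal gate compute $\alpha_v$, $w_v$, $\pi_v$ and $W$ exactly. To obtain $(K+\lambda I)^{-1}$, start from $Z=I/\lambda$ and apply, for each slot, the Sherman–Morrison update
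$$Z\leftarrow Z-\frac{w_v\,(Zg_v)\otimes(Zg_v)}{1+w_v\langle g_v,Zg_v\rangle}.$$
Every denominator is at least one, and $0\prec Z\preceq I/\lambda$ throughout. The other denominators are at least $\epsilon_1$, and the argument of the square root is at least $2\kappa$. Fixed rescalings put them in the range where our gates are exact.

If the supplied bits are arbitrary numbers in $[0,1]$, the result may be wrong, but all values remain polynomially bounded. Indeed, decoded features are bounded, masses and weights remain in $[0,1]$, and the bound on $Z$ still holds.

*Obtaining the bits.* Let $d=Q^2$ be the number of entries of $M$. For $k=0,\dots,d$, define
$$\Gamma_k=\Delta\Big(\mathbb Z+\frac k{d+1}\Big),\qquad\iota=\frac{\Delta}{4(d+1)},\qquad\omega_k(t)=\sigma\Big(\frac{\mathrm{dist}(t,\Gamma_k)}{\iota}-1\Big).$$
On $[0,1]$, the function $\omega_k$ is a constant plus a linear combination of $O(1/\Delta)$ shifted and scaled copies of $\sigma$. When $\omega_k(t)>0$, the numbers $\sigma((t-s)/\iota)$ for $s\in\Gamma_k\cap[-1,2]$ are exact bits, and they locate $t$ to within $\Delta$.

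Let $\Omega_k$ be the product of $\omega_k$ over the entries of $M$. Run a copy of the preceding computation on the bits from grid $k$, and call its output $F_k$. Then $F_k=(f_1,f_2)$ whenever $\Omega_k>0$.

Distinct grids are at least $4\iota$ apart, so each entry has $\omega_k<1$ for at most one $k$. There are $d+1$ grids, so some $\Omega_k$ equals one. The coefficients in
$$\sum_{k=0}^d\Big(\Omega_k\prod_{l<k}(1-\Omega_l)\Big)F_k$$
therefore sum to one, and each positive coefficient multiplies a correct output. This expression equals $(f_1,f_2)$ throughout $\Theta$. As $\Theta$ is convex, its derivatives along directions $\theta'-\theta$ also agree with those of (2). ■

## E Proofs for the Learning Algorithms

In a $\Lambda$-bounded network, the loss on one example has derivative at most $(\Lambda+1)\Lambda+\Lambda^2\le3\Lambda^2$ in absolute value along any direction $\theta'-\theta$.

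**Proof (of Corollary 6):** Fix a protagonist. Her action set has at most $\Lambda$ extreme points. Let $u^{(k)}$ be her vector of sampled regrets against them in round $k$, so $r^{(k)}=r^{(k-1)}+u^{(k)}$. Regret matching plays in proportion to $r^{(k-1)}_+$, or arbitrarily if this vector is zero. Either way $u^{(k)}$ is orthogonal to $r_+^{(k-1)}$, and hence
$$\|r^{(k)}_+\|_2^2\le\|r_+^{(k-1)}+u^{(k)}\|_2^2\le\|r_+^{(k-1)}\|_2^2+9\Lambda^5.$$
Her total sampled regret against $\theta^*_\rho$ is at most the largest entry of $r^{(n)}-r^{(0)}$, which is at most $2r_0+3\Lambda^{5/2}\sqrt n$. Conditional on the past, the sampled gradient has mean $\nabla L(\theta^{(k)})$. Average (1) over the rounds, take expectations, and use $\sum_\rho C_\rho\le\Lambda^2$. ■

**Proof (of Theorem 5):** The learner simulates $n$ rounds in which each protagonist runs exponential weights over the extreme points of her action set. The gain from switching to an extreme point $\theta'_\rho$ is
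$$\mathbb E_D[y\,\partial f_1]-\mathbb E_D[f_1\,\partial f_1+f_2\,\partial f_2],$$
where $\partial$ is the derivative along $\theta'_\rho-\theta_\rho$. Estimate the first term to within $\epsilon/16$ by binary search with the feature $\partial f_1/\Lambda$. Estimate the second to within $\epsilon/16$ from a batch of unlabeled inputs wired into the circuit, using a new batch in each round.

The number $q$ of comparisons is polynomial and does not depend on the batch size. Given the earlier batches, a round has at most $2^q$ possible iterates. Hoeffding's inequality and a union bound show that batches of polynomial size are accurate on all paths with probability at least $1-\delta$.

For $n=O(\Lambda^4\epsilon^{-2}\log\Lambda)$, exponential weights has average regret at most $\epsilon/2$ for the estimated gains. On a valid path, estimation adds at most $\epsilon/4$. Polynomially many bits of precision make rounding add less than $\epsilon/4$: the gates and their derivatives are efficiently computable and Lipschitz on the relevant ranges, so errors grow by a factor of at most $2^{\mathrm{poly}(\Lambda)}$. The uniform distribution $\mu$ on the iterates is thus an $\epsilon$-CCE on every valid path.

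Take $R=\Lambda$, and let the last feature be $h/\Lambda$, where $h=\mathbb E_{\theta\sim\mu}f_1(\theta,\cdot)$. By convexity of the square, $\frac12\mathbb E_D(h-y)^2\le\mathbb E_\mu L_D$. Computing $h$ to polynomially many bits adds at most $\delta$. ■
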